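# An exact criterion and sharp lobe counts for butterfly loops of Duhem operators under the strict Babuška conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the loops that a scalar Duhem operator produces under simple periodic inputs. We assume that its two defining functions are continuous, satisfy the strict Babuška monotonicity conditions, and admit a continuous anhysteresis function. We prove that a butterfly loop exists if and only if an explicit function $H$ of one variable is not monotone. A loop has at most as many lobes of alternating orientation as $H$ has monotone pieces. Five pieces force a loop with at least three such lobes, four pieces do not, and no number of pieces forces four lobes. We determine all possible pairs of these two counts. For locally Lipschitz models and input ranges on which $H$ consists of two strictly monotone pieces, we also give an exact test for a butterfly on that range.

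## I. INTRODUCTION

Hysteresis appears in magnetism, friction and smart materials, and it is usually described by phenomenological models. The Duhem model is one of the most widely used [1], [2]. Its output follows one differential equation, with slope $f_1$, while the input increases, and another, with slope $f_2$, while the input decreases. The Dahl, Bouc–Wen and Coleman–Hodgdon [3] models are special cases.

Convergence to a closed loop under periodic inputs, known as accommodation, has been proved for semilinear models [4] and for Babuška's model [5]. Vasquez-Beltran, Jayawardhana and Peletier [6] proved it for simple periodic inputs when $f_1$ and $f_2$ satisfy Babuška's monotonicity conditions and have an anhysteresis curve. Sufficient conditions for clockwise input-output behavior are given in [7].

Butterfly loops contain both clockwise and counterclockwise lobes. They have been obtained by composing a simple loop with a unimodal map [8], and from Preisach operators whose weights take both signs [9]. For a rate-dependent polynomial memristor model with sinusoidal input, the number of self-crossings is bounded in [10] by the degree of a polynomial. For Duhem operators, the closest result we know is [6, Prop. 4.3]. It proposes sufficient conditions for a self-intersecting loop: the zero-level curves of $f_1$ and $f_2$ meet and have bounded slopes of opposite signs, and both functions are strictly monotone in the input. It gives no necessary condition, does not count lobes, and does not decide whether a given input range produces a butterfly. Loops with more lobes appear there only in a simulation.

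We address these questions under the standing assumptions of [6], recalled below as (A1) and (A2). With $\alpha$ the anhysteresis function, the relevant quantity is

$$H(v)=\alpha(v)-\int_0^v f_1(s,\alpha(s))\,ds. \tag{1}$$

Our first contribution, in Section III, is that the number of alternating lobes of a loop is at most the number $\ell$ of monotone pieces of $H$.

Our main contribution, in Section IV, is the converse. A butterfly exists exactly when $H$ is not monotone (Theorem 4.4). This requires no zero-level curves, no monotonicity in the input and no differentiability. If $N$ denotes the supremum of the number of alternating lobes over all input ranges, then the pairs $(\ell,N)$ that occur are exactly

$$(0,0),\ (1,1),\ (2,2),\ (3,2),\ (4,2),\quad\text{and all pairs with } 3\le N\le \ell\le\infty . \tag{2}$$

Proposition 4.6 decides each individual range on which $H$ consists of two strictly monotone pieces, for locally Lipschitz models. We also show that the hypotheses of [6, Prop. 4.3], as printed in the arXiv version, need a correction. We recover its butterflies through prescribed points under a growth condition.

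Several ideas have antecedents. The slopes $f_i$ are compared with $\alpha'$ in [3] and [7, Lemma 1], in conditions that give a single orientation. Lemma 3.2 says that differences of branches behave like the generalized lines of Beckenbach [11]. The threshold five is the counterpart of a classical fact in the order geometry of Juel, Marchaud and Haupt: a plane arc of order three splits into at most four convex arcs [12], [13]. None of these results is used in our proofs.

## II. PRELIMINARIES

**Notation.** A continuous function $\varphi$ has the *pattern* $(\sigma_1,\dots,\sigma_n)$, with $\sigma_j\in\{+,-\}$, in an interval $J$ if it has these strict signs at some points $x_1<\dots<x_n$ of $J$. A *rise* of $\varphi$ is a pair $s<t$ with $\varphi(s)<\varphi(t)$, and a *fall* is a pair $s<t$ with $\varphi(s)>\varphi(t)$. Pairs $(s_j,t_j)$ are *successive* if $t_j<s_{j+1}$.

The Duhem operator maps an absolutely continuous input $u$ and a value $y_0$ to the solution of

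$$\dot y=\begin{cases}f_1(u,y)\,\dot u,&\dot u\ge0,\\ f_2(u,y)\,\dot u,&\dot u<0,\end{cases}\qquad y(0)=y_0 .$$

Throughout the paper we assume the following.

**(A1)** (Strict Babuška conditions.) The functions $f_1,f_2:\mathbb R^2\to\mathbb R$ are continuous. For every $v$, $f_1(v,\cdot)$ is strictly decreasing and $f_2(v,\cdot)$ is strictly increasing.

**(A2)** There is a continuous function $\alpha$ with $f_1(v,\alpha(v))=f_2(v,\alpha(v))=:F(v)$ for all $v$.

The next condition is assumed only where stated.

**(L)** On every compact set, $f_1$ and $f_2$ are Lipschitz in the second variable.

The *lap number* $\ell(J)$ is the supremum of the lengths of alternating sequences of successive rises and falls of $H$ in $J$. Thus $\ell(J)=0$ means that $H$ is constant on $J$, and $\ell(J)\le1$ means that it is monotone. If $H$ is nonconstant and piecewise monotone, $\ell(J)$ is the number of its maximal monotone pieces.

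An *ascending solution* is a solution of $p'=f_1(v,p)$, and a *descending solution* is a solution of $q'=f_2(v,q)$. They give the output as a function of an increasing and a decreasing input, respectively. A *gap* is a difference $d=q-p$.

Put $w=f_2-f_1$. This function is strictly increasing in its second variable and vanishes on the graph of $\alpha$. Hence

$$d(x)=0\quad\Longrightarrow\quad d'(x)=w(x,p(x))\ \text{ has the sign of }\ p(x)-\alpha(x). \tag{3}$$

We use two changes of variables.

*Reduction.* Subtract $S(v)=\int_0^vF$ from the output. This replaces $f_i(v,\gamma)$ by $f_i(v,\gamma+S(v))-F(v)$. It preserves (A1), (A2), (L), the function $H$, all gaps, and the functions $p-\alpha$ and $w(v,p(v))$. The resulting *reduced form* has $F=0$ and $\alpha=H$, so that

$$f_1(v,\gamma)\text{ has the sign of }H(v)-\gamma,\qquad f_2(v,\gamma)\text{ has the sign of }\gamma-H(v). \tag{4}$$

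All proofs are carried out in reduced form, except for Corollary 4.5 and the examples.

*Reflection.* Replacing $f_i(v,\gamma)$ by $-f_i(v,-\gamma)$ preserves the assumptions and reverses the signs of $H$, of all solutions and of all gaps. Every statement therefore has a mirror version, with rises and falls exchanged and all signs reversed.

## III. THE LOBES OF A DUHEM LOOP

We first collect comparison properties of solutions, and then use them to bound the number of lobes.

### A. Solutions with monotonic inputs

**Lemma 3.1.** In reduced form the following hold on any interval $[s,t]$.

a) For an ascending solution, $p(t)$ lies in the smallest interval containing $p(s)$ and $H([s,t])$. For a descending solution, $q(s)$ lies in the smallest interval containing $q(t)$ and $H([s,t])$.

b) If $P$ is a difference of ascending solutions, then $|P|$ is nonincreasing, and strictly decreasing where $P\neq0$. If $Q$ is a difference of descending solutions, then $|Q|$ is nondecreasing, and strictly increasing where $Q\ne0$. In particular, neither $P$ nor $Q$ changes sign.

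*Proof.* By (4), $p$ decreases wherever it exceeds $\max H$ and increases wherever it is below $\min H$. The same holds for $q$ read from right to left. This gives a). By (A1), $PP'<0$ where $P\neq0$ and $QQ'>0$ where $Q\ne0$. This gives b). ∎

Consequently, ascending solutions extend uniquely and indefinitely to the right, and they depend continuously and monotonically on their initial values. Descending solutions do the same to the left. In the opposite directions, solutions may branch or blow up.

**Lemma 3.2.** The difference of two gaps has neither the pattern $(+,-,+)$ nor the pattern $(-,+,-)$.

*Proof.* The difference is $Q-P$, with $P$ and $Q$ as in Lemma 3.1 b). If $P$ and $Q$ are both nonnegative or both nonpositive, it is monotone. Otherwise it does not change sign. ∎

### B. Loops with a simple periodic input

A periodic input is *simple* with range $[a,b]$ if, in each period, it increases from $a$ to $b$ and then decreases to $a$. A *loop* on $[a,b]$ is a pair $(p,q)$ of an ascending and a descending solution whose gap vanishes at $a$ and at $b$. The existence, uniqueness and attractivity in the next lemma are [6, Prop. 3.6]. We include a proof because we need the bound.

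**Lemma 3.3.** Every range $[a,b]$ carries exactly one loop. For every simple periodic input with this range and every $y_0$, the phase plot converges to it. In reduced form, both branches take their values in $H([a,b])$.

*Proof.* Define $\Pi(\gamma)=q(a)$, where $p(a)=\gamma$ and $q(b)=p(b)$. Loops correspond to fixed points of $\Pi$. By Lemma 3.1, $\Pi$ is nondecreasing, maps $H([a,b])$ into itself, and satisfies $|\Pi(\gamma)-\Pi(\gamma')|<|\gamma-\gamma'|$ for $\gamma\neq\gamma'$. So it has exactly one fixed point, this point lies in $H([a,b])$, and all orbits converge to it monotonically. Lemma 3.1 a) then bounds both branches. ∎

A *lobe* of the loop is a maximal open subinterval of $[a,b]$ on which its gap $d$ does not vanish. It is traversed counterclockwise if $d>0$ and clockwise if $d<0$. A *self-intersection* is a zero of $d$ in $(a,b)$, and it is *transversal* if $d'\neq0$ there.

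The *number of alternating lobes* $n(a,b)$ is the supremum of the lengths of the alternating patterns of $d$ in $[a,b]$. When all self-intersections are transversal, it is simply the number of lobes. The loop is a *butterfly* if $n(a,b)\ge2$. For an interval $I$, put

$$N(I)=\sup\{n(a,b):[a,b]\subset I\}.$$

Loops will be found through the following observation, for $n\ge1$:

$$\text{if some gap has an alternating pattern of length } n+2 \text{ in } I,\text{ then } N(I)\ge n. \tag{5}$$

Indeed, such a gap has a zero $a$ between the first two points of the pattern and a zero $b$ between the last two. On $[a,b]$ it is the gap of the loop.

The next lemma removes blow-up without changing the loops.

**Lemma 3.4.** In reduced form, fix $[A,B]$ and $M>\max_{[A,B]}|H|$. Let $\pi$ be the projection of $\mathbb R$ onto $[-M,M]$. Define the *truncated operator*, for $v\in[A,B]$, by

$$\hat f_1(v,\gamma)=f_1(v,\pi\gamma)-(\gamma-\pi\gamma),\qquad \hat f_2(v,\gamma)=f_2(v,\pi\gamma)+(\gamma-\pi\gamma).$$

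It satisfies (A1) and (4), and it has the same loops as the original operator on all ranges in $[A,B]$. Each of its solutions extends to $[A,B]$. There is a constant $C$ such that all its solutions satisfy

$$|p(v)-p(A)e^{A-v}|\le C,\qquad |q(v)-q(B)e^{v-B}|\le C\qquad(v\in[A,B]). \tag{6}$$

*Proof.* Conditions (A1) and (4) are immediate. By Lemma 3.3, the loops of both operators lie in the strip $|\gamma|\le M$, where the operators agree. The functions $\hat f_1+\gamma$ and $\hat f_2-\gamma$ are bounded. Peano's theorem and linear growth give the extensions, and variation of constants gives (6). ∎

The two propositions below are the main results of this section.

**Proposition 3.5.** Every counterclockwise lobe contains a rise of $H$, and every clockwise lobe contains a fall. In particular, $n(a,b)\le\ell([a,b])$.

*Proof.* Let $(s,t)$ be a lobe with $d>0$. Then $d'(s)\ge0\ge d'(t)$, so (3) gives $p(s)\ge H(s)$ and $q(t)\le H(t)$. If $H$ had no rise in $(s,t)$, it would be nonincreasing on $[s,t]$. Lemma 3.1 a) would then give $p\ge H\ge q$ there, contradicting $d>0$. Clockwise lobes follow by reflection. Finally, the points of an alternating pattern lie in distinct lobes, which supply successive alternating rises and falls. ∎

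For a piecewise monotone $H$, no better bound can be read from $H$ alone. To see this, note that for $k>0$ the functions $F+k(f_i-F)$ satisfy (A1) and (A2) with the same $\alpha$, $F$ and $H$.

**Proposition 3.6.** If $H$ has finitely many monotone pieces on $[a,b]$, then the operator defined by $F+k(f_i-F)$ has $n(a,b)=\ell([a,b])$ for all sufficiently large $k$.

*Proof.* In reduced form the new functions are $kf_i$. Let $(p,q)$ be their loop on $[a,b]$. Let $[s,t]$ be a piece on which $H$ is nondecreasing and nonconstant, and choose $s<s'<t'<t$ with $H(s)<H(s')<H(t')<H(t)$.

Suppose $p(s')>H(s')$. By Lemma 3.1 a), $p>H(s')$ on all of $[s,s']$. Hence

$$p(s)-p(s')\ge -k\int_s^{s'}f_1(v,H(s'))\,dv .$$

The integral is negative by (4), while the left side is bounded independently of $k$ by Lemma 3.3. So for large $k$ we have $p(s')\le H(s')$, and therefore $p\le H$ on $[s',t]$.

The same argument, read from right to left, gives $q\ge H$ on $[s,t']$ for large $k$. Thus $q\ge H\ge p$ on $[s',t']$. If equality held throughout, (4) would make $H=p$ constant there, which it is not. So the gap is positive somewhere in $(s,t)$.

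By reflection, for large $k$ the gap is negative somewhere inside each nonconstant nonincreasing piece. Proposition 3.5 gives the reverse inequality. ∎

### C. Case example: the Dahl and Bouc–Wen models

In these models $f_1$ and $f_2$ do not depend on $v$. Whenever their parameters satisfy (A1) and (A2), the functions $\alpha$ and $F$ are constant and $H$ is affine. By Proposition 3.5, no input range produces a butterfly.

## IV. THE DUHEM BUTTERFLY CRITERION

We now construct lobes from rises and falls of $H$. In Lemmas 4.1–4.3 the operator is the truncated one of Lemma 3.4, all solutions are extended to $[A,B]$, and $J$ is an open subinterval of $(A,B)$.

The first lemma completes a given ascending solution to a loop.

**Lemma 4.1.** Let $p$ be an ascending solution, and let $x<t$ in $J$ satisfy $p(x)<\alpha(x)$ and $p(t)>\alpha(t)$. Then there is a descending solution $q$ such that $d=q-p$ has the pattern $(+,-,+)$ in $J$.

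Suppose in addition that some $s\in J$ with $s<x$ satisfies

$$\int_s^r w(v,p(v))\,dv>0\qquad\text{for all } r\in[x,t]. \tag{7}$$

Then $d$ has the pattern $(-,+,-,+)$ in $J$, with two of its points on each side of $x$.

*Proof.* Let $q_1$ and $q_2$ be descending solutions through $(x,p(x))$ and $(t,p(t))$. By (3), $q_1-p$ changes from positive to negative at $x$, and $q_2-p$ changes from negative to positive at $t$. By Lemma 3.1 b), one of $q_1,q_2$ dominates the other on $[A,B]$. Call it $q$.

Then $d(x)\ge0$, and $d$ is positive immediately to the left of $x$ and immediately to the right of $t$. It is also negative somewhere in $(x,t)$: near $x$ if $q=q_1$, and near $t$ if $q=q_2$. This proves the first claim.

Let $r=\inf\{v>x:d(v)<0\}$. Then $r\in[x,t)$, $d(r)=0$, and $d\ge0$ on $[x,r]$. Suppose that also $d\ge0$ on $[s,x]$. By (A1),

$$d'=f_2(v,q)-f_1(v,p)\ge w(v,p)\qquad\text{on }[s,r].$$

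Integration gives $0\ge d(r)-d(s)\ge\int_s^r w(v,p)\,dv$, contradicting (7). So $d$ is negative at some point of $[s,x)$, which proves the second claim. ∎

**Lemma 4.2.**

a) If $H$ has a fall in $J$, then some gap has the pattern $(+,-,+)$ in $J$.

b) If $H$ has a rise followed by a fall in $J$, then some gap has the pattern $(-,+,-,+)$ in $J$.

*Proof.* *Part a).* Let $s<t$ be a fall, and take an ascending solution with $H(t)<p(s)<H(s)$. If $p\le H$ on $[s,t]$, then $p$ is nondecreasing there by (4). This gives $p(t)\geq p(s)>H(t)$, a contradiction. Thus $p-H$ has the pattern $(-,+)$ in $[s,t]$, and Lemma 4.1 applies.

*Part b).* By the argument just given and its mirror version, there are ascending solutions $p_1,p_2$ such that $p_1-H$ has the pattern $(+,-)$ and, further to the right, $p_2-H$ has the pattern $(-,+)$. One of them dominates the other. Call it $p_0$. Then $p_0-H$ has the pattern $(+,-,+)$ at some points $s<m<t$ of $J$.

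Choose $\delta>0$ with $p_0>H$ on $[s,s+\delta]$, and put

$$\kappa=\int_s^{s+\delta}w(v,p_0(v))\,dv>0 .$$

Since $w$ is continuous and vanishes on the graph of $H$, we can choose $0<\varepsilon<H(m)-p_0(m)$ such that

$$\int_s^t|w(v,H(v)-\varepsilon)|\,dv<\kappa .$$

Now increase the initial value $p(A)$, starting from $p_0(A)$. The quantity $\min_{[s,t]}(p-H)$ varies continuously. It starts below $-\varepsilon$ and tends to $+\infty$ by (6). So there is an ascending solution $p\ge p_0$ for which this minimum equals $-\varepsilon$. The minimum is attained at some $x\in(s+\delta,t)$, and $p(t)>H(t)$.

For $r\in[x,t]$, the monotonicity of $w$ gives

$$\int_s^r w(v,p)\,dv\ \ge\ \kappa-\int_s^t|w(v,H(v)-\varepsilon)|\,dv>0 .$$

This is (7), so Lemma 4.1 gives the required gap. ∎

Three or four laps need not produce a further lobe (Section IV-B), but five always do.

**Lemma 4.3.** If $\ell(J)\ge5$, then some gap has an alternating pattern of length five in $J$.

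*Proof.* By reflection we may assume that $H$ has successively a fall, a rise, a fall, a rise and a fall. Enclose the first two, the third, and the last two in three disjoint open subintervals of $J$. Lemma 4.2 and its mirror version give three gaps:

- $d_1$ has the pattern $(+,-,+,-)$ at $x_1<x_2<x_3<x_4$;
- $d_2$ has the pattern $(+,-,+)$ at $m_-<m<m_+$;
- $d_3$ has the pattern $(-,+,-,+)$ at $z_1<z_2<z_3<z_4$.

Here $x_4<m_-$ and $m_+<z_1$. We are done if $d_1$ is positive at a point of $J$ to the right of $x_4$, or if $d_3$ is positive at a point of $J$ to the left of $z_1$. So assume that

$$d_1\le0\ \text{ on } J\cap[x_4,\infty),\qquad d_3\le0\ \text{ on } J\cap(-\infty,z_1]. \tag{8}$$

Put $s=x_2$ and $t=z_3$, and fix

$$0<\varepsilon<\min\{d_1(x_3),\ d_2(m_-),\ d_2(m_+),\ d_3(z_2)\}.$$

*Step 1: there is a gap $d$ with*

$$\max_{[s,m]}d=\max_{[m,t]}d=\varepsilon. \tag{9}$$

Let

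$$\phi(v)=\frac{\sinh(t-v)}{\sinh(t-s)},\qquad \psi(v)=\frac{\sinh(v-s)}{\sinh(t-s)} .$$

For $(\lambda,\mu)\in\mathbb R^2$, write $\lambda\phi+\mu\psi=\eta e^{v-B}-\xi e^{A-v}$, where $(\xi,\eta)$ depends linearly on $(\lambda,\mu)$. Let $d_{\lambda,\mu}$ be the gap with $p(A)=\xi$ and $q(B)=\eta$. It depends continuously on $(\lambda,\mu)$ in the uniform norm, and (6) gives

$$|d_{\lambda,\mu}-\lambda\phi-\mu\psi|\le2C .$$

Put $K=2C+\varepsilon$, and choose $R$ with $R\min\{\phi(m),\psi(m)\}\ge K+2C$. On the square $[-R,K]^2$, consider the continuous functions

$$E_1=\max_{[s,m]}d_{\lambda,\mu}-\varepsilon,\qquad E_2=\max_{[m,t]}d_{\lambda,\mu}-\varepsilon .$$

If $\lambda=K$, then $d_{\lambda,\mu}(s)\ge\varepsilon$, so $E_1\ge0$. If $\lambda=-R$, then $d_{\lambda,\mu}\le-R\phi(m)+K+2C\le0$ on $[s,m]$, so $E_1<0$. Likewise, $E_2\ge0$ if $\mu=K$, and $E_2<0$ if $\mu=-R$. By the Poincaré–Miranda theorem [14], two continuous functions with these signs on the sides of a square have a common zero. This proves (9).

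*Step 2: this gap has the pattern $(-,+,-,+,-)$.*

Let the maxima in (9) be attained at $a\in[s,m]$ and $b\in[m,t]$. We apply Lemma 3.2 three times.

- The function $d-d_2$ is negative at $m_-$ and at $m_+$. Hence $d(m)\le d_2(m)<0$.
- The function $d-d_1$ is negative at $x_3$ and, by (8), positive at $b$. Hence $d(s)\le d_1(s)<0$.
- The function $d-d_3$ is positive at $a$, by (8), and negative at $z_2$. Hence $d(t)\le d_3(t)<0$.

Since $d(a)=d(b)=\varepsilon>0$, we have $s<a<m<b<t$, and $d$ alternates in sign at these points. ∎

We can now prove the main result.

**Theorem 4.4.** Assume (A1) and (A2). Let $H$ be given by (1), and let $I\subseteq\mathbb R$ be an open interval.

a) We have $\min\{\ell(I),2\}\le N(I)\le\ell(I)$. In particular, **the operator has a butterfly loop with range in $I$ if and only if $H$ is not monotone on $I$.**

b) If $\ell(I)\ge5$, then $N(I)\ge3$.

c) Assume also (L). If $\ell(I)\ge2$, some loop with range in $I$ has exactly one self-intersection. If $\ell(I)\ge5$, some loop with range in $I$ has exactly two. In both cases the self-intersections can be taken transversal.

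*Proof.* The upper bound is Proposition 3.5. For the lower bounds, choose $[A,B]\subset I$ so that $J=(A,B)$ contains the required rises and falls. Truncation does not change the loops, by Lemma 3.4. Lemma 4.2, its mirror version and Lemma 4.3 give a gap with an alternating pattern of length $3$, $4$ or $5$ when $\ell(I)$ is at least $1$, $2$ or $5$, respectively. Now (5) proves a) and b).

For c), let $q-p$ be such a gap, with a pattern of length $n+2$, where $n\in\{2,3\}$. Under (L), the truncated functions are globally Lipschitz in $\gamma$, with some constant $L$. For $x\in[A,B]$, let $q_x$ be the unique descending solution through $(x,p(x))$, and put $\Lambda(x)=q_x(B)$. Gronwall's inequality gives

$$|\Lambda(v)-\Lambda(x)|\le e^{L(B-A)}\,|p(v)-q_x(v)| .$$

If $x$ belongs to the set $Z=\{p=H\}$, the right side is $o(|v-x|)$ by (3). Thus $\Lambda'=0$ on $Z$. A function whose derivative vanishes at every point of a set maps that set to a null set [15]. So $\Lambda(Z)$ has measure zero.

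Move $q(B)$ slightly to a value outside $\Lambda(Z)$. The pattern persists. At every zero $x$ of the new gap we have $\Lambda(x)=q(B)$, so $x\notin Z$, and the zero is simple by (3). The zeros are therefore finite in number, and there are at least $n+1$ of them. Any $n+1$ consecutive zeros bound a loop with exactly $n-1$ self-intersections, all transversal. ∎

For instance, the Coleman–Hodgdon equations $f_{1,2}=g(v)\pm k(\alpha(v)-\gamma)$, with $k>0$, $g$ continuous and $\alpha\in C^1$, have $H'=\alpha'-g$. They produce a butterfly if and only if $\alpha'-g$ takes both signs.

Lemma 4.1 also gives butterflies through prescribed points of a zero-level curve, as sought in [6, Prop. 4.3].

**Corollary 4.5.** Suppose that $f_i(v,c_i(v))=0$ for Lipschitz functions $c_1,c_2$ on $\mathbb R$, with $c_1$ nondecreasing. Suppose also that, for every $\gamma$,

$$\lim_{v\to-\infty}f_1(v,\gamma)=-\infty,\qquad \lim_{v\to+\infty}f_2(v,\gamma)=+\infty. \tag{10}$$

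Then every point $(x,c_1(x))$ with $c_1(x)<c_2(x)$ lies on the ascending branch of a butterfly loop.

*Proof.* Put $\kappa=c_1(x)$. Since $f_2(x,\kappa)<0=f_1(x,\kappa)$, we have $\kappa<\alpha(x)$.

On $[x,\infty)$, the ascending solution with $p(x)=\kappa$ satisfies $\kappa\le p\le c_1$, because $c_1$ is nondecreasing and $p'$ has the sign of $c_1-p$. If $p\le\alpha$ on this whole interval, then

$$p'\ge f_2(v,p)\ge f_2(v,\kappa)\to\infty .$$

This is incompatible with $p\le c_1$, since $c_1$ is Lipschitz. So $p(t)>\alpha(t)$ for some $t>x$.

Continue $p$ to a maximal interval $(\omega,x]$ as a solution of $p'=f_1(v,\max\{p,\kappa\})$. There $p'\le f_1(v,\kappa)\le0$, so $p\ge\kappa$ and $p$ is an ascending solution. For $s\in(\omega,x)$,

$$\int_s^x w(v,p)\,dv=\int_s^x f_2(v,p)\,dv+p(s)-\kappa .$$

If $\omega$ is finite, then $p(s)\to\infty$ as $s\downarrow\omega$, while $f_2(v,p)\ge f_2(v,\kappa)$ is bounded below. If $\omega=-\infty$, then $p$ grows superlinearly to the left by (10). It therefore eventually exceeds $c_2$, and then $f_2(v,p)>0$.

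In both cases the left side tends to $+\infty$ as $s\downarrow\omega$, so (7) holds for some $s$. Reduce the operator and truncate it on an interval $[A,B]$ with $\omega<A<s<t<B$, taking $M$ so large that $p$ is unaffected. Lemma 4.1 and the construction in (5) give the butterfly. ∎

We next consider a prescribed range $[a,b]$. Let $\Delta_a$ be the net change of the output when it starts at $\alpha(a)$ and the input runs once through $a\to b\to a$. Let $\Delta_b$ be the net change when it starts at $\alpha(b)$ and the input runs through $b\to a\to b$. Neither number requires knowledge of the loop.

**Proposition 4.6.**

a) If $\Delta_a\Delta_b>0$, the loop on $[a,b]$ is a butterfly.

b) Assume (L). Suppose that, for some $v_0\in[a,b]$, $H$ is strictly increasing on $[a,v_0]$ and strictly decreasing on $[v_0,b]$, or the reverse. Then the loop has a self-intersection if and only if $\Delta_a\Delta_b>0$. In that case the self-intersection is unique and transversal, and $a<v_0<b$.

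*Proof.* Let $(p,q)$ be the loop. With $\Pi$ as in Lemma 3.3, the function $\Pi(\gamma)-\gamma$ is strictly decreasing, vanishes at $p(a)$, and equals $\Delta_a$ at $\alpha(a)$. So $\Delta_a$ has the sign of $p(a)-\alpha(a)$, which by (3) is the sign of $d'(a)$. In the same way, $\Delta_b$ has the sign of $d'(b)$. Since $d(a)=d(b)=0$, this proves a).

For b), we may assume by reflection that $H$ increases first. Let $L$ be a Lipschitz constant on $[a,b]\times H([a,b])$. Suppose $a\le x<z\le v_0$ and $p(x)\le H(x)$. Lemma 3.1 a) gives $p\le H$ on $[x,z]$, so $p'\le L(H-p)\le L(H(z)-p)$ there. Hence

$$H(z)-p(z)\ge e^{-L(z-x)}\,(H(z)-p(x))>0 .$$

Thus, once $p\le H$ in $[a,v_0]$, we have $p<H$ at all later points of that interval. By reflection, once $p\ge H$ in $[v_0,b]$, we have $p>H$ at all later points.

Let $r_1$ be the first point of $[a,v_0]$ with $p\le H$, or $v_0$ if there is none. Let $r_2$ be the first point of $[v_0,b]$ with $p\ge H$, or $b$ if there is none. Then $p-H$ is positive on $[a,r_1)$, negative on $(r_1,r_2)$, and positive on $(r_2,b]$.

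By (L), we have $d'=\theta d+w(v,p)$ for a bounded measurable function $\theta$. The derivative of $d(v)\exp(-\int_a^v\theta)$ therefore has the sign of $p-H$ almost everywhere. So $d$ has at most one zero in each of the closed intervals $[a,r_1]$, $[r_1,r_2]$ and $[r_2,b]$.

If $x$ is a self-intersection, then $a,x,b$ are three zeros. They are then the only zeros, and none of them belongs to two of these intervals. Hence $a<r_1<x<r_2<b$, and in particular $a<v_0<b$. By (3), $d'(x)<0$, $d'(a)>0$ and $d'(b)>0$. So $x$ is transversal and $\Delta_a\Delta_b>0$. The converse is a). ∎

### A. First example: all butterfly ranges of an operator

Consider the family

$$f_1(v,\gamma)=F(v)-\gamma,\qquad f_2(v,\gamma)=F(v)+\gamma, \tag{11}$$

which is the construction of [6, Sec. IV-A] with $c_1=-c_2=F$. Here $\alpha=0$ and $H'=-F$. The gaps are exactly the solutions of

$$d''-d=2F, \tag{12}$$

with $p=(d'-d)/2$ and $q=(d'+d)/2$.

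Take $F(v)=v$. The loop on $[c-r,c+r]$ has the gap

$$d(v)=-2v+2c\,\frac{\cosh(v-c)}{\cosh r}+2r\,\frac{\sinh(v-c)}{\sinh r},$$

so $d'(c\pm r)=2(r\coth r-1\pm c\tanh r)$. By Proposition 4.6 and its proof, the loop is a butterfly if and only if

$$|c|<(r\coth r-1)\coth r .$$

For every other bias $c$ and amplitude $r$, the loop has no self-intersection.

### B. Second example: operators with prescribed laps and lobes

The same family shows that Theorem 4.4 contains every relation between $\ell$ and $N$.

**Proposition 4.7.** Under (A1) and (A2), the pairs $(\ell(\mathbb R),N(\mathbb R))$ that occur are exactly those in (2). Each is attained by an operator (11) with $F\in C^\infty$.

*Proof.* Theorem 4.4 excludes all other pairs.

Given $h\in C^\infty(0,\infty)$, put $F(v)=2e^{3v}h''(e^{2v})$. The solutions of (12) are then

$$d(v)=e^{-v}\,[h(\tau)-\lambda\tau-\mu],\qquad \tau=e^{2v},\quad \lambda,\mu\in\mathbb R .$$

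Since $H'=-F$, the number $\ell(\mathbb R)$ equals the lap number of $h'$. A loop with $n$ alternating lobes has a gap with at least $n+1$ zeros. So $N(\mathbb R)\le n$ if every line meets the graph of $h$ at most $n+1$ times.

The five small pairs are given by the following functions, where $\sigma=\tau-2$.

| $(\ell,N)$ | $(0,0)$ | $(1,1)$ | $(2,2)$ | $(3,2)$ | $(4,2)$ |
|---|---|---|---|---|---|
| $h$ | $0$ | $\sigma^2$ | $\sigma^3$ | $1/(1+\sigma^2)$ | $\sigma/(1+\sigma^2)$ |

In the last two cases, $h''$ changes sign at $\sigma=\pm1/\sqrt3$ and at $\sigma=0,\pm\sqrt3$, respectively. All these points lie in $\tau>0$. In both cases the intersections with a line are roots of a nonzero polynomial of degree at most three, so $N\le2$. Theorem 4.4 a) now determines $N$ in all five cases.

The pair $(\infty,\infty)$ is given by $h=\sin\tau$.

Now let $3\le N<\infty$ and $N\le\ell\le\infty$. Start with $h(\tau)=T_{N+1}(\tau-2)$, where $T_{N+1}$ is the Chebyshev polynomial. It has an alternating pattern of length $N+2$ in $[1,3]$. Its derivative has degree $N$, has $N$ laps, and increases to infinity on $[3,\infty)$.

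Choose $\tau_*>3$ so that $\beta=h'(\tau_*)$ exceeds all values of $h'$ on $(0,\tau_*)$. Beyond $\tau_*$, continue $h'$ smoothly with exactly $\ell-N$ further turning points, strictly monotonically between them. Take the successive turning values from the list

$$\beta+2,\ \beta+1,\ \beta+4,\ \beta+3,\ \beta+6,\ \beta+5,\ \dots$$

If $\ell$ is finite, let the last piece tend strictly monotonically to the next value in the list. Continue $h$ by integration.

The new derivative has $\ell$ laps. It takes each value $\le\beta$ at most $N$ times, and each value $>\beta$ at most $3\le N$ times. By Rolle's theorem, every line meets the graph of $h$ at most $N+1$ times. Hence $N(\mathbb R)\le N$. The pattern in $[1,3]$ is unchanged, so (5) gives $N(\mathbb R)\ge N$. ∎

### C. A counter-example to the zero-level set conditions

In the arXiv version of [6], Proposition 4.3 assumes, through Lemmas 4.1 and 4.2 there, that $c_1$ is nondecreasing and that $f_1$ is strictly decreasing in $v$. Under (A1) these assumptions are incompatible. For $v_1<v_2$ they give

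$$0=f_1(v_2,c_1(v_2))<f_1(v_1,c_1(v_2))\le f_1(v_1,c_1(v_1))=0 .$$

The examples in [6] suggest that $f_1$ is meant to increase in $v$. That change alone is not enough. Take

$$f_1(v,\gamma)=\tanh(v-\gamma),\qquad f_2(v,\gamma)=\tanh(5v+\gamma).$$

These functions satisfy (A1), (A2) and (L), and both are strictly increasing in $v$. Their zero-level curves $c_1(v)=v$ and $c_2(v)=-5v$ cross and have bounded slopes of the required signs. However, $\alpha(v)=-2v$ and

$$H'(v)=-2-\tanh 3v<0 .$$

By Propositions 3.5 and 4.6, every loop is clockwise and has no self-intersection. In particular, the growth condition (10) cannot simply be omitted from Corollary 4.5.

## V. CONCLUSIONS

For scalar Duhem operators satisfying (A1) and (A2), simple periodic inputs can produce a butterfly loop exactly when the function $H$ in (1) is not monotone. The lap number of $H$ bounds the number of alternating lobes, five laps guarantee a loop with at least three, and the list (2) describes the relation between the two counts completely. Under (L), on a range where $H$ consists of two strictly monotone pieces, two single input cycles decide whether the loop is a butterfly. For identification, these results mean that a model of this class can reproduce a measured loop with $n$ alternating lobes only if its function $H$ has at least $n$ laps on the measured range.
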